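\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Flat-Rate LOOP Estimator: Adjusting for Covariates When the Estimate Is a Payment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pay for success program, a service provider is paid in proportion to the treatment effect estimated from a randomized experiment. The LOOP estimator was designed to keep this estimate unbiased while selecting covariates automatically. However, a provider sees the assignment before it delivers its services, and an unbiased estimator can reward it for harming a participant. In this paper, we ask whether covariate adjustment is compatible with paying nearly the same rate for every participant's improvement. We call an estimator $\eps$-flat if, on every possible data set, its slope in each outcome is between $1-\eps$ and $1+\eps$ times that of the unadjusted Horvitz-Thompson estimator. We assume bounded outcomes and $N$ independent assignments with a fixed common probability. We show that an oracle inequality for the variance that is satisfied by any unbiased estimator is also satisfied by an explicit $\eps$-flat LOOP estimator, with the same leading term and with the penalty multiplied by $O(\eps^{-2})$. The penalty must not increase when predictions are shrunk toward zero, a condition that allows subset selection, the lasso, and forests. The order $\eps^{-2}$ is optimal. We also consider a provider who knows the data and can alter treated outcomes at a quadratic cost. When $k$ of $q\ge 2k$ covariates are to be selected, it is possible, for all covariate values, to match the best selection to first order while holding this provider's gain to $o(N^{-1/2})$ if and only if $k\log(q/k)=o(\sqrt N)$.
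\end{abstract}

\section{Introduction}

Randomized experiments are sometimes used to decide how much an organization should be paid. Wu and Gagnon-Bartsch \cite{WGB} developed the LOOP estimator with such a contract in mind. Their estimator, which belongs to the class of Aronow and Middleton \cite{AM}, subtracts from each outcome a prediction computed from the other participants. It is exactly unbiased for any prediction method, so the covariates can be selected by an algorithm.

Unbiasedness is a statement about potential outcomes that are fixed before the coins are tossed. A provider decides where to put its effort afterward. At that point, its incentives are given by the slopes of the estimator on the realized data. An unadjusted estimator has the same slope in every treated outcome. An adjusted estimator may pay more for one participant than for another, or pay a negative rate, or jump when the selected model changes. We ask how much precision must be given up to rule this out.

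Several literatures bear on the question. Spiess \cite{Spiess} shows that unbiasedness aligns the incentives of a researcher who chooses the estimator, and that unbiased estimators have a leave-one-out form. Our agent chooses the outcomes instead. That such an agent can exploit a nonlinear or unevenly weighted performance measure is a theme of contract theory \cite{HM,Baker}. Finite-sample variance bounds for unbiased linear adjustments are given by Ghadiri et al.\ \cite{Ghadiri} and Abadie et al.\ \cite{Abadie}, without a constraint on the slopes.

For estimators that are linear in the outcomes, the slopes are the implied weights \cite{CZ}. These can be bounded directly, as in range-restricted calibration \cite{DS} and stable balancing weights \cite{Zub}, or penalized for being negative \cite{Arbour}. As we show in Section \ref{rates}, however, unbiased linear estimators cannot in general select variables. Knaus \cite{Knaus} derives outcome weights for machine learning estimators, but those weights can depend on the outcomes, and then they are not slopes. In differential privacy, Lebeda et al.\ \cite{Lebeda} limit the influence of one observation on the predictions to order $1/B$ by averaging $B$ models, each fit to a fraction $1/B$ of the data. Their setting is observational and also protects the covariates. We are not aware of an earlier estimator, even a biased one, that combines an oracle guarantee for variable selection with nearly equal slopes on every data set.

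We construct one that is exactly unbiased. The idea is to build the adjustment from the optimal \emph{value} of a fitting problem. Fitted values may be unstable, but the slopes of the optimal value are the fitted values themselves, and these are bounded. Several ingredients come from elsewhere. Predicting by differences of optimal values, with random draws in place of unseen data, is a device from online learning \cite{CBS,RSS}. Our fitting problem is a form of $Q$-aggregation \cite{DRZ}. Our complexity condition is an offset Rademacher bound \cite{LRS}, analogous to the conditions for achievable online regret in \cite{FRS}. Its necessity rests on the argument of Godambe and Joshi \cite{GJ}.

For bounded outcomes and Bernoulli assignment, our findings are: (1) among oracle inequalities whose penalties do not increase under shrinkage, a single condition determines which can be met by an unbiased estimator, up to a constant factor in the penalty; (2) each of these can be met by a LOOP estimator whose rates are within a factor $1\pm\eps$ of nominal, if the penalty is multiplied by $O(\eps^{-2})$; (3) the order $\eps^{-2}$ cannot be improved; and (4) against an informed provider with quadratic costs and for worst-case covariates, efficient selection of $k$ out of $q\ge2k$ covariates is compatible with negligible manipulation exactly when $k\log(q/k)=o(\sqrt N)$.

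Section \ref{motivation} shows how an ordinary LOOP estimator can be manipulated. In Section \ref{flat}, we state the main theorem and define the estimator. Section \ref{penalties} applies the theorem to several prediction methods, and Section \ref{variance} completes its proof. In Section \ref{price}, we give the matching lower bound and treat the strategic provider. Section \ref{discussion} discusses limitations.

\section{Motivation} \label{motivation}

In the Illinois program described in \cite{WGB}, at-risk youth are assigned by fair coin tosses to special services or to ordinary care, and the provider's payment rate is proportional to the estimated effect. The following stylized example shows what can go wrong when variables are selected inside the leave-one-out step. Larger outcomes are better throughout.

Let $z,z'\in\{-1,1\}^N$ be two covariates, with each of the four sign patterns occurring $N/4$ times. Participant $i$ has outcome $Y_i=(z_i+z_i')/2$ in either arm, so the service has no effect. The LOOP estimate is
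\[
\frac2N\sum_{\text{treated}}(Y_i-\hat m_i)-\frac2N\sum_{\text{control}}(Y_i-\hat m_i).
\]
Suppose $\hat m_i$ is $z_i/2$ or $z_i'/2$, according to which of $z/2$ and $z'/2$ has the smaller squared error on the other participants. In a tie we average the two. The choice matters only on $\mathcal D=\{i:z_i\ne z_i'\}$, where
\[
\hat m_i=\frac{z_i}{2}\,\mathrm{sign}\Big(\sum_{j\in\mathcal D\setminus\{i\}}z_jY_j\Big).
\]
If the provider does nothing, all outcomes and imputations in $\mathcal D$ are zero.

With probability tending to one, both signs of $z$ occur among the treated members of $\mathcal D$. The provider can then raise their outcomes by arbitrarily small amounts $\delta_i>0$ with $\sum z_i\delta_i=0$. Each of these participants now has $\hat m_i=(z_i/2)\,\mathrm{sign}(-z_i\delta_i)=-1/2$, and no other imputation changes. There are about $N/4$ such participants, so the estimate rises by about $1/4$, however large $N$ is. If the provider goes on to help one of them by a further $2\max_i\delta_i$, all the others select the same covariate, and the estimate falls back by about $1/4$. Thus an exactly unbiased estimator pays heavily for a negligible improvement and then penalizes a further one.

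We could remove the provider's influence on the imputations by training only on controls. But then we could not learn any pattern that is specific to the treated outcomes, and the agency that provides ordinary care would face the same temptation in reverse. We would like to learn from both arms and control the rates in both.

\section{The Flat-Rate LOOP Estimator} \label{flat}

\subsection{Model and Notation}

We follow the notation of \cite{WGB}. The assignments $T_1,\dots,T_N$ are independent Bernoulli($p$) variables with $0<p<1$. We write $p_*=\min\{p,1-p\}$, and $C_p$ for a positive constant that depends only on $p$ and may change from line to line. The potential outcomes $t,c\in[-1,1]^N$ are fixed, as is the $N\times q$ covariate matrix $Z$. We observe $Y_i=T_it_i+(1-T_i)c_i$ and wish to estimate $\bar\tau=N^{-1}\sum_i(t_i-c_i)$. Define
\[
m_i=(1-p)t_i+pc_i,\qquad U_i=\frac{T_i-p}{p(1-p)},\qquad W_i=p(1-p)U_i^2 .
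\]
Then $U_iY_i=t_i-c_i+m_iU_i$ and $\E(W_iY_i)=m_i$, and $0<W_i\le|U_i|\le1/p_*$. All norms are Euclidean.

An estimator is a Borel function $\hat\tau(T,Y)$ on $\{0,1\}^N\times[-1,1]^N$, which may depend on $Z$. We define its \emph{adjustment} $A$ by
\begin{equation}
N\hat\tau=\sum_iU_iY_i-A(T,Y),\qquad\text{so that}\qquad N(\hat\tau-\bar\tau)=\ip mU-A. \label{adjust}
\end{equation}
The estimator is unbiased if $\E A=0$ for all $t$ and $c$. It is a LOOP estimator if $A=\sum_iU_i\hat m_i$, where $\hat m_i$ does not use $(T_i,Y_i)$. Such estimators are unbiased because $\E U_i=0$. We measure precision by
\[
V(\hat\tau)=N^2p(1-p)\,\E(\hat\tau-\bar\tau)^2 .
\]
If the imputations equal a fixed vector $f$, then $V=\|m-f\|^2$. The case $f=0$ is the Horvitz-Thompson estimator. On this scale, first-order terms have size $N$.

\subsection{Payment Rates and Variance Guarantees} \label{rates}

We call $\hat\tau$ \emph{$\eps$-flat} if
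\begin{equation}
|A(T,Y)-A(T,Y')|\le\eps\sum_i|U_i|\,|Y_i-Y_i'|\qquad\text{for all }T,Y,Y'. \label{flatdef}
\end{equation}
Equivalently, every difference quotient of $\hat\tau$ in $Y_i$ is between $1-\eps$ and $1+\eps$ times the nominal rate $U_i/N$. For $\eps<1$, the estimate is strictly increasing in every treated outcome and strictly decreasing in every control outcome.

A \emph{penalty} is a function $J:[-1,1]^N\to[0,\infty]$, finite somewhere, such that
\begin{equation}
J(\lambda f)\le J(f)\qquad\text{for }0\le\lambda\le1. \label{shrink}
\end{equation}
It may depend on $Z$, and it need not be convex. We say that $\hat\tau$ \emph{attains} $J$ if it satisfies the oracle inequality
\begin{equation}
V(\hat\tau)\le\inf_{f\in[-1,1]^N}\big\{\|m-f\|^2+J(f)\big\}\qquad\text{for all }t,c. \label{attain}
\end{equation}
In words, $\hat\tau$ does as well as any fixed vector of imputations, including one chosen with knowledge of all the potential outcomes, up to a charge for its complexity.

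\begin{theorem} \label{main}
Let $J$ be a penalty, and let $\xi$ be uniform on $\{-1,1\}^N$.
\begin{enumerate}
\item[(a)] If some unbiased estimator attains $J$, then
\begin{equation}
\E\sup_{f\in[-1,1]^N}\big\{\ip{\xi}{f-\mu}-\|f-\mu\|^2-J(f)\big\}\le0\qquad\text{for all }\mu\in[-\tfrac12,\tfrac12]^N. \label{R}
\end{equation}
\item[(b)] If (\ref{R}) holds and $0<\eps\le1$, then the estimator $\hat\tau_\eps$ of Section \ref{construction} is an $\eps$-flat LOOP estimator, and it attains $KJ$ with $K\le C_p/\eps^2$.
\end{enumerate}
\end{theorem}

The estimator in (a) may be discontinuous and may use any learning algorithm. Its guarantee nevertheless carries over to a flat estimator, and the coefficient of $\|m-f\|^2$ remains one. Taking $\eps=1/2$ shows that strict monotonicity costs at most a constant factor in the penalty. If the candidates of interest have $J(f)\le J_N$, where $0<J_N=o(N)$, we may take $\eps=(J_N/N)^{1/4}$. Then all rates are $1+o(1)$ times nominal, and $V\le\|m-f\|^2+o(N)$.

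No choice of outcome-free weights can do the same. Suppose that $\hat\tau=w_0(T)+\sum_iw_i(T)Y_i$ is unbiased, which forces $\E(w_i\mid T_i)=U_i/N$. Let $Z$ be an $N\times N$ Hadamard matrix. Averaging over the $2N$ cases in which $t=c$ is plus or minus a column of $Z$, the mean of $V$ is $N^2p(1-p)\,\E\sum_{i\ge0}w_i^2$. By Jensen's inequality this is at least $N$, the value with no adjustment. In each of these cases our estimator has $V\le C_p\log(2N)/\eps^2$, by Section \ref{subspaces}.

\subsection{Leave-One-Out Imputation} \label{construction}

Fix $J$ and $\eps$, and set
\begin{equation}
s=\max\{4/\eps,\;20/p_*\},\qquad R=1+s/p_*,\qquad K=25R^2 . \label{tuning}
\end{equation}
Note that $s\ge40$ and $K\le C_p/\eps^2$. Let $\psi_0(g)=\frac14\|g\|^2+\frac K2J(g)$ on $[-1,1]^N$, with $\psi_0=\infty$ elsewhere. Let $\psi$ be the largest lower semicontinuous convex function below $\psi_0$. It is nonnegative, and it is infinite off the cube. For $v\in\mathbb R^N$, define
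\begin{equation}
\Phi(v)=\max_g\Big\{\ip vg-\tfrac14\|g\|^2-\psi(g)\Big\}. \label{Phi}
\end{equation}
The objective is strongly concave, so it has a unique maximizer $\hat g(v)\in[-1,1]^N$. As the conjugate of a strongly convex function, $\Phi$ is convex and continuously differentiable, with $\nabla\Phi=\hat g$. In particular, $\hat g_i(v)$ is nondecreasing in $v_i$. When $J$ is convex and lower semicontinuous, $\hat g(v)$ is the penalized least squares fit that minimizes $\|v-g\|^2+KJ(g)$.

Next we split the sample. Let $S_i$ be fair coins and let $U_i'$ be copies of $U_i$, all independent of each other and of $T$. We write $\E^*$ for the average over $(S,U')$ with the data held fixed. Define two response vectors by
\[
(v_i,v_i')=\begin{cases}(2W_iY_i,\;2W_iY_i),&S_i=1,\\ (sU_i,\;sU_i'),&S_i=0.\end{cases}
\]
One half of the participants contribute their weighted outcomes. The other half contribute a large multiple of their true assignments in $v$, and of artificial assignments in $v'$. The \emph{flat-rate LOOP estimator} $\hat\tau_\eps$ is the estimator with adjustment
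\begin{equation}
A=\frac2s\,\E^*\big[\Phi(v)-\Phi(v')\big]. \label{Adef}
\end{equation}
If the fit were always the same vector $f$, this would reduce to the fixed adjustment $\sum_iU_if_i$.

We first check that $\hat\tau_\eps$ is flat. Since $\nabla\Phi$ takes values in $[-1,1]^N$,
\begin{equation}
\left|\frac{\partial A}{\partial Y_i}\right|=\frac{4W_i}{s}\,\Big|\E^*\big[S_i\{\hat g_i(v)-\hat g_i(v')\}\big]\Big|\le\frac{4W_i}{s}\le\eps|U_i|, \label{slope}
\end{equation}
which gives (\ref{flatdef}).

We next check that it is a LOOP estimator. Let $u_+=s/p$ and $u_-=-s/(1-p)$ be the two values of $sU_i$. Write $(x_{-i},u)$ for the vector $x$ with its $i$-th entry replaced by $u$, and define
\begin{equation}
G_i(x)=\frac{\Phi(x_{-i},u_+)-\Phi(x_{-i},u_-)}{u_+-u_-}. \label{G}
\end{equation}
This is the average of $\hat g_i(x_{-i},\cdot)$ over $[u_-,u_+]$, and it does not depend on $x_i$. Let $v^{(i)}$ take its first $i$ entries from $v$ and the rest from $v'$. Then
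\[
\Phi(v)-\Phi(v')=\sum_i\big[\Phi(v^{(i)})-\Phi(v^{(i-1)})\big]=s\sum_i(1-S_i)(U_i-U_i')\,G_i(v^{(i)}).
\]
The factor $G_i(v^{(i)})$ does not involve $S_i$, $U_i'$, $T_i$, or $Y_i$. Applying $\E^*$, we obtain
\[
A=\sum_iU_i\hat m_i,\qquad\hat m_i=\E^*G_i(v^{(i)})\in[-1,1],
\]
where $\hat m_i$ does not use $(T_i,Y_i)$. Only the variance bound in Theorem \ref{main}(b) remains, and we prove it in Section \ref{truevariance}.

\section{Choosing the Penalty} \label{penalties}

In this section, we verify (\ref{R}) for several prediction methods. Theorem \ref{main}(b) then applies directly.

\subsection{Subset Selection, Trees, and Forests} \label{subspaces}

The following penalties are of the type used in Gaussian model selection \cite{BBM}. The proof is in Appendix \ref{kraft}.

\begin{proposition} \label{models}
Let $\mathcal L_j$ be countably many linear subspaces of $\mathbb R^N$, with dimensions $d_j$, and suppose that $\sum_je^{-\ell_j}\le1$. Then $J(f)=\inf\{d_j/2+\ell_j:f\in\mathcal L_j\}$ is a penalty that satisfies (\ref{R}).
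\end{proposition}

For subset selection, let $1\le k\le q/2$. Let $\mathcal F_k$ be the set of vectors in $[-1,1]^N$ that are linear combinations of at most $k$ columns of $Z$, counting an intercept as a column. We define
\[
\kappa=k\log(q/k),\qquad\Reg(\hat\tau)=\sup_{t,c}\Big\{V(\hat\tau)-\min_{f\in\mathcal F_k}\|m-f\|^2\Big\}.
\]
Take one subspace for each set of $k$ columns, with $\ell_j=\log\binom qk\le k+\kappa$. Then $J\le4\kappa$ on $\mathcal F_k$, and so
\begin{equation}
\Reg(\hat\tau_\eps)\le C_p\,\kappa/\eps^2 . \label{sparse}
\end{equation}
This holds for every $Z$, with no condition on leverage or collinearity.

For trees and forests, consider ordered collections of binary trees that split on single covariates and have $L$ leaves in total. There are at most $4^L$ shapes. Each shape has fewer than $L$ splits, and each split can be chosen in at most $qN$ ways on the sample. The predictions of such a forest lie in the span of its $L$ leaf indicators. We may therefore take $\ell_j=L\log(8qN)$, which gives
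\[
V(\hat\tau_\eps)\le\|m-f\|^2+C_p\,L\log(8qN)/\eps^2 .
\]
One estimator satisfies this simultaneously for every $L$ and every $L$-leaf forest with predictions $f\in[-1,1]^N$.

\subsection{The Lasso} \label{lasso}

Suppose the entries of $Z$ lie in $[-1,1]$, and let $\mathcal F=\{Z\beta:\sum_j|\beta_j|\le\rho\}\cap[-1,1]^N$. Let $J=\rho\sqrt{2N\log(2q)}$ on $\mathcal F$ and $J=\infty$ elsewhere. The usual bound on the maximum of $2q$ sub-Gaussian variables gives $\E\sup_{f\in\mathcal F}\ip\xi{f-\mu}\le\rho\sqrt{2N\log(2q)}$, so (\ref{R}) holds. Here $\hat g$ is the projection onto $\mathcal F$, and each evaluation of $\Phi$ is a convex quadratic program.

The average $\E^*$ can be simulated, for this or any other penalty. Draw $B$ independent copies of $(S,U')$, and use each with both $S$ and $1-S$. Every participant then has $S_i=1$ in exactly half of the $2B$ terms, so (\ref{slope}) holds for every draw. The estimator remains unbiased over the assignment and the draws together. Since $\Phi$ is $1$-Lipschitz in each coordinate, the Efron-Stein inequality (stated in Section \ref{truevariance}) gives $\Var\,\Phi(v)=\Var\,\Phi(v')\le NR^2$. Simulation therefore adds at most $C_pN/B$ to $V$.

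\section{Variance} \label{variance}

We prove part (a) of Theorem \ref{main} in Section \ref{necessary} and finish part (b) in Section \ref{truevariance}. Section \ref{estimation} gives a bound that can be estimated from the data.

\subsection{Variance of an Arbitrary Unbiased Estimator} \label{necessary}

Let $\hat\tau$ be unbiased, with adjustment $A$. Fix the potential outcomes of everyone except participant $i$. Then $\E(A\mid T_i=1)$ is a function $a_1(t_i)$, and $\E(A\mid T_i=0)$ is a function $a_0(c_i)$. Unbiasedness says that $pa_1(t_i)+(1-p)a_0(c_i)=0$ for all $t_i$ and $c_i$, so both functions are constant. Hence $\E(U_iA)=a_1-a_0$ does not depend on $(t_i,c_i)$.

Now let $t=c=\mu+\xi/2$, with $\xi$ independent of $T$. By the preceding paragraph, $\E(\xi_iU_iA)=0$. It follows from (\ref{adjust}) that
\[
\E\big[\xi_iU_i\,N(\hat\tau-\bar\tau)\big]=\frac1{2p(1-p)}.
\]
The variables $\sqrt{p(1-p)}\,\xi_iU_i$ are orthonormal, so Bessel's inequality gives $\E_\xi V\ge N/4$. This is the Godambe-Joshi bound \cite{GJ} in our setting. If $\hat\tau$ attains $J$, then
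\begin{align*}
\frac N4&\le\E\inf_f\big\{\|\mu+\xi/2-f\|^2+J(f)\big\}\\
&=\frac N4-\E\sup_f\big\{\ip\xi{f-\mu}-\|f-\mu\|^2-J(f)\big\}.
\end{align*}
This proves Theorem \ref{main}(a).

\subsection{Variance of $\hat\tau_\eps$} \label{truevariance}

Fix $t$, $c$, and a vector $f$ with $J(f)<\infty$. In this subsection, $\E$ averages over $(T,S,U')$. The vectors $v$ and $v'$ have the same distribution. The entries of $v$ are independent and lie in $[u_-,u_+]$, because $|2W_iY_i|\le2/p_*\le s$. Write
\[
\zeta=v-m,\qquad\hat g=\hat g(v),\qquad w=\hat g-f,
\]
and note that $\E\zeta_i=0$ and $|\zeta_i|\le R$. We establish the two inequalities
\begin{align}
V(\hat\tau_\eps)&\le\E\Big[\|m-\hat g\|^2+\tfrac14\|w\|^2+\tfrac12\ip\zeta w\Big] \label{step1}\\
&\le\|m-f\|^2+KJ(f), \label{step2}
\end{align}
which together complete the proof of Theorem \ref{main}(b). Inequality (\ref{step2}) concerns only the fitting problem, and we derive it from (\ref{R}) in Appendix \ref{aggregation}. Here we prove (\ref{step1}).

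For a function $F$ of $T$, let $D_iF=p(1-p)(F|_{T_i=1}-F|_{T_i=0})$. The Efron-Stein inequality \cite{ES,Steele} bounds the variance of a function of independent variables by the sum over $i$ of its expected conditional variance given all variables but the $i$-th. In our notation it reads $p(1-p)\Var F\le\sum_i\E(D_iF)^2$. Since $D_iU_i=1$, (\ref{adjust}) gives
\begin{equation}
V(\hat\tau_\eps)\le\sum_i\E(m_i-D_iA)^2. \label{ES}
\end{equation}

To compute $D_iA$, we consider the two values of $S_i$. If $S_i=0$, then $D_i\Phi(v)=sG_i(v)$ and $D_i\Phi(v')=0$. If $S_i=1$, then switching $T_i$ from $0$ to $1$ moves the $i$-th entry of both vectors from $2pc_i/(1-p)$ to $2(1-p)t_i/p$. Let $H_i(x)$ be the average of $\hat g_i(x_{-i},\cdot)$ between these two points, or its value there if they coincide. Then $D_i\Phi(v)=r_iH_i(v)$ and $D_i\Phi(v')=r_iH_i(v')$, where $r_i=2(1-p)^2t_i-2p^2c_i$ satisfies $|r_i|\le2$. Averaging the two cases,
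\begin{equation}
D_iA=\E^*\big[G_i(v)+Q_i\big],\qquad Q_i=\frac{r_i}s\big\{H_i(v)-H_i(v')\big\}. \label{DA}
\end{equation}
Note that $\E Q_i=0$.

Next we compare $G_i(v)$ and $H_i(v)$ with $\hat g_i$. By monotonicity, all three lie between $\hat g_i(v_{-i},u_-)$ and $\hat g_i(v_{-i},u_+)$. Let $\Delta_i\ge0$ be the length of this interval. For $x,y,z\in[-1,1]$ we have $|(z-x)^2-(z-y)^2|\le4|x-y|$. Therefore
\[
\E(m_i-G_i(v))^2\le\E(m_i-\hat g_i)^2+4\E\Delta_i,
\]
and both $\E(G_i(v)-f_i)^2$ and $\E(H_i(v)-f_i)^2$ are at most
\[
e_i^2=\E w_i^2+4\E\Delta_i .
\]
In particular, $(\E Q_i^2)^{1/2}\le4e_i/s$. We now use Jensen's inequality, $\E Q_i=0$, the Cauchy-Schwarz inequality, and $s\ge40$, in that order:
\begin{align}
\E(m_i-D_iA)^2&\le\E(m_i-G_i(v)-Q_i)^2 \nonumber\\
&=\E(m_i-G_i(v))^2+2\E\big[(G_i(v)-f_i)Q_i\big]+\E Q_i^2 \nonumber\\
&\le\E(m_i-\hat g_i)^2+4\E\Delta_i+\Big(\frac8s+\frac{16}{s^2}\Big)e_i^2 \nonumber\\
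&\le\E(m_i-\hat g_i)^2+\tfrac14\E w_i^2+5\E\Delta_i. \label{unit}
\end{align}

It remains to bound $\E\Delta_i$. Condition on $v_{-i}$, and let $\tilde v_i$ be an independent copy of $v_i$. Then
\[
\E(\zeta_iw_i\mid v_{-i})=\tfrac12\E\Big[(v_i-\tilde v_i)\big\{\hat g_i(v_{-i},v_i)-\hat g_i(v_{-i},\tilde v_i)\big\}\Bigm|v_{-i}\Big].
\]
The integrand is nonnegative. The event $\{v_i,\tilde v_i\}=\{u_-,u_+\}$ has probability at least $p(1-p)/2$, and on it the integrand equals $s\Delta_i/[p(1-p)]$. Thus $\E(\zeta_iw_i)\ge(s/4)\E\Delta_i\ge10\,\E\Delta_i$. Substituting into (\ref{unit}) and summing over $i$ proves (\ref{step1}).

\subsection{Estimating the Variance} \label{estimation}

The variance formula in \cite{WGB} contains covariances between participants, which must be estimated or argued to be negligible. For $\hat\tau_\eps$ they can be bypassed. The quantity $\bar m_i=\E^*G_i(v)$ is computable from the data and does not use $(T_i,Y_i)$. Since $|Q_i|\le4/s\le\eps$, (\ref{ES}) and (\ref{DA}) imply
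\[
\sqrt{V(\hat\tau_\eps)}\le\Big[\sum_i\E(m_i-\bar m_i)^2\Big]^{1/2}+\eps\sqrt N .
\]
Moreover, $\E(m_i-\bar m_i)^2=p(1-p)\Var[(Y_i-\bar m_i)U_i]\le\E[W_i(Y_i-\bar m_i)^2]$. Hence $\sum_iW_i(Y_i-\bar m_i)^2$ estimates the sum in brackets, and it is conservative in expectation.

\section{The Price of Flat Rates} \label{price}

We return to the selection of $k$ out of $q\ge2k$ covariates, with $\kappa=k\log(q/k)$. The lower bounds in this section hold for all estimators, whether or not they are unbiased. They are proved in Appendix \ref{lower}, using examples in which only the treated outcomes vary.

\subsection{The Factor $\eps^{-2}$ is Necessary}

\begin{theorem} \label{sharp}
Let $0<\eps\le p_*/2$. For every $Z$, some $\eps$-flat LOOP estimator has
\[
\Reg(\hat\tau)\le C_p\min\{N,\kappa/\eps^2\}.
\]
For some $Z$, every $\eps$-flat estimator has $\Reg(\hat\tau)\ge C_p^{-1}\min\{N,\kappa/\eps^2\}$.
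\end{theorem}

The upper bound follows from (\ref{sparse}) and from the Horvitz-Thompson estimator, which is $0$-flat and has $V\le N$. By (\ref{sparse}) with $\eps=1$, an unbiased estimator can always achieve regret $C_p\kappa$. The factor in Theorem \ref{main} is therefore of the right order. For worst-case covariates, a vanishing tolerance $\eps$ permits first-order efficient selection exactly when $\eps/\sqrt{\kappa/N}\to\infty$.

\subsection{A Strategic Provider}

Flatness is one way to limit manipulation, and another kind of estimator might conceivably do better. To examine this, we model the provider directly. Let $t_i$ be the outcome that the provider would produce if paid the nominal rate $1/(Np)$. Producing $t_i+\delta_i$ instead changes its costs by $(\delta_i+\delta_i^2/2)/(Np)$. The provider knows $T$ and $Y$ when it chooses $\delta$, and it is paid $\hat\tau(T,Y+\delta)$. Its largest expected gain is
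\begin{align}
\Gamma(\hat\tau)&=\sup_{t,c}\E\sup_\delta\Big\{\hat\tau(T,Y+\delta)-\hat\tau(T,Y)-\frac1{Np}\sum_i\big(\delta_i+\tfrac12\delta_i^2\big)\Big\} \nonumber\\
&=\frac1N\sup_{t,c}\E\sup_\delta\Big\{A(T,Y)-A(T,Y+\delta)-\frac{\|\delta\|^2}{2p}\Big\}. \label{gain}
\end{align}
Here $\delta$ vanishes on the controls and $Y+\delta\in[-1,1]^N$. Fixed imputations give $\Gamma=0$, while the estimator of Section \ref{motivation} has $\Gamma\ge1/4-o(1)$.

\begin{theorem} \label{strategic}
\begin{enumerate}
\item[(a)] Every $\eps$-flat estimator has $\Gamma(\hat\tau)\le\eps^2/2$.
\item[(b)] For some $Z$, every estimator with $\Reg(\hat\tau)\le N/C_p$ has
\[
\Gamma(\hat\tau)\ge C_p^{-1}\min\{\kappa/N,\;N^{-1/2}\}.
\]
\item[(c)] Fix $p$, and let $k$ and $q\ge2k$ depend on $N$. Estimators with $\Reg=o(N)$ and $\Gamma=o(N^{-1/2})$ exist for every sequence of covariate matrices if and only if $\kappa=o(\sqrt N)$. When they exist, they can be taken to be LOOP estimators.
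\end{enumerate}
\end{theorem}

For (a), note that by (\ref{flatdef}) the expression in braces in (\ref{gain}) is at most
\[
\frac1p\sum_iT_i\big(\eps|\delta_i|-\tfrac12\delta_i^2\big)\le\frac{\eps^2}{2p}\sum_iT_i,
\]
and the right side has mean $N\eps^2/2$. For sufficiency in (c), use (a) and (\ref{sparse}) with $\eps^2=\kappa^{1/2}N^{-3/4}$. Necessity follows from (b).

Thus flat estimators reach the best possible threshold. When $\sqrt N\le\kappa=o(N)$, efficient adjustment with asymptotically equal rates is still possible. For some covariates, however, every efficient estimator then leaves the provider a gain of at least order $N^{-1/2}$, the order of an unadjusted standard error.

\section{Discussion} \label{discussion}

When an estimate determines a payment, its slopes matter as well as its mean. We have shown that the imputations in a LOOP estimator can be chosen to control both. For subset selection, the lasso, and forests, this has no first-order cost as long as the penalties in Section \ref{penalties} are $o(N)$.

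The results have limits. We assume a known bound on the outcomes and independent assignments with a common probability. Unbiasedness and flatness hold for any $K>0$ and any $s\ge4/\eps$, but the variance bound uses the large constants in (\ref{tuning}). It is not informative for an experiment with a few hundred participants, and we have not studied practical tuning. For subset selection and forests we give no efficient algorithm for $\Phi$. Finally, Theorem \ref{main} transfers guarantees of the form (\ref{attain}), for penalties satisfying (\ref{shrink}). It does not say that a flat estimator can match a given random forest at every configuration of potential outcomes.

\appendix

\section{The Oracle Inequality for the Fit} \label{aggregation}

We prove (\ref{step2}), keeping the notation of Section \ref{truevariance}. Define
\[
M(\zeta)=\sup_{g\in[-1,1]^N}\Big\{\tfrac52\ip\zeta{g-f}-\tfrac14\|g-f\|^2-KJ(g)\Big\}.
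\]
This is a finite convex function of $\zeta$. The $\zeta_i$ are independent, have mean zero, and lie in $[-R,R]$. Replacing them one at a time by $R\xi_i$ can only increase the expectation of a convex function. With $\lambda=1/(10R)$ and $K=25R^2$, we therefore have
\begin{equation}
\E M(\zeta)\le\E M(R\xi)=K\,\E\sup_g\big\{\ip\xi{\lambda g-\lambda f}-\|\lambda g-\lambda f\|^2-J(g)\big\}\le0. \label{EM}
\end{equation}
The last step uses $J(g)\ge J(\lambda g)$, followed by (\ref{R}) with $\mu=\lambda f$.

By the definition of $M$, for every $g$,
\[
2\psi_0(g)\ge\tfrac12\|f\|^2+\ip f{g-f}+\tfrac14\|g-f\|^2+\tfrac52\ip\zeta{g-f}-M(\zeta).
\]
The right side is continuous and convex in $g$, so it is also a lower bound for $2\psi(g)$. At $g=\hat g$, this gives
\begin{equation}
2\psi(\hat g)\ge\tfrac12\|f\|^2+\ip fw+\tfrac14\|w\|^2+\tfrac52\ip\zeta w-M(\zeta). \label{psilow}
\end{equation}
On the other hand, by strong concavity, the objective in (\ref{Phi}) is larger at $\hat g$ than at $f$ by at least $\frac14\|w\|^2$. Since $\psi(f)\le\psi_0(f)$ and $v=m+\zeta$, this gives
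\begin{equation}
2\psi(\hat g)\le\tfrac12\|f\|^2+KJ(f)+2\ip{m+\zeta}w-\ip fw-\|w\|^2. \label{psiup}
\end{equation}
Combining (\ref{psilow}) and (\ref{psiup}),
\[
\|w\|^2-2\ip{m-f}w+\tfrac14\|w\|^2+\tfrac12\ip\zeta w\le KJ(f)+M(\zeta).
\]
The first two terms sum to $\|m-\hat g\|^2-\|m-f\|^2$. Taking expectations and applying (\ref{EM}) yields (\ref{step2}).

\section{Penalties for Collections of Linear Models} \label{kraft}

We prove Proposition \ref{models}. Condition (\ref{shrink}) holds because each $\mathcal L_j$ is a subspace. Let $P$ be the orthogonal projection onto $\mathcal L_j$, and let $\nu=\mu-P\mu$. Completing the square,
\[
M_j:=\sup_{f\in\mathcal L_j}\big\{\ip\xi{f-\mu}-\|f-\mu\|^2\big\}=\tfrac14\|P\xi\|^2-\ip\xi\nu-\|\nu\|^2 .
\]
Let $X$ be an independent standard normal vector. Using $\E e^{\ip\xi x}\le e^{\|x\|^2/2}$ and $PX\perp\nu$,
\[
\E e^{M_j}=e^{-\|\nu\|^2}\,\E\exp\ip{\xi}{PX/\sqrt2-\nu}\le e^{-\|\nu\|^2/2}\,\E e^{\|PX\|^2/4}\le2^{d_j/2}\le e^{d_j/2}.
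\]
By Jensen's inequality, the left side of (\ref{R}) is at most
\[
\E\sup_j\{M_j-d_j/2-\ell_j\}\le\log\sum_je^{-\ell_j}\le0 .
\]

\section{Lower Bounds} \label{lower}

\subsection{A Family of Stratified Populations}

Let $B_1,\dots,B_d$ be disjoint strata, each with $b$ participants. For $\theta\in[-1,1]^d$, let $c=0$, and let $t^\theta$ equal $\theta_j$ on $B_j$ and zero outside the strata. Then $m=(1-p)t^\theta$. Write $A(T,\theta)$ for the adjustment evaluated at the resulting data. By (\ref{adjust}), the scaled error is
\begin{equation}
\mathcal E(T,\theta):=N(\hat\tau-\bar\tau)=\ip I\theta-A(T,\theta),\qquad I_j=(1-p)\sum_{i\in B_j}U_i, \label{err}
\end{equation}
and $\E I_j^2=b(1-p)/p$.

\begin{lemma} \label{embed}
Let $\mathcal G\subset[-1,1]$ have $r\ge2$ elements. There is an integer $d$, with $\min\{N,\kappa/(2\log r)\}\le d\le N$, for which the following holds. For every integer $1\le b\le N/d$, some $Z$ satisfies $(1-p)t^\theta\in\mathcal F_k$ for all $\theta\in\mathcal G^d$.
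\end{lemma}

\begin{proof}
Let $\ell=\max\{1,\lfloor\log_r(q/k)\rfloor\}$, so that $\ell\ge\frac12\log_r(q/k)$, and take $d=\min\{N,k\ell\}$. If $q/k<r$, then $d\le k$, and we use the stratum indicators as covariates. Otherwise, divide the strata into at most $k$ groups of at most $\ell$ strata each. For each group, include every vector that vanishes outside the group and takes a constant value from $\mathcal G$ on each of its strata. This uses at most $kr^\ell\le q$ columns, and $t^\theta$ is a sum of one column from each group. In either case, set any remaining columns to zero.
\end{proof}

\subsection{The Lower Bound in Theorem \ref{sharp}}

Apply Lemma \ref{embed} with $\mathcal G=\{-1,1\}$ and
\[
b=\Big\lfloor\min\Big\{\frac Nd,\;\frac{p(1-p)}{4\eps^2}\Big\}\Big\rfloor,
\]
which is at least $1$ because $\eps\le p_*/2$. Let $\theta$ be uniform on $\mathcal G^d$. By (\ref{flatdef}), changing the sign of $\theta_j$ changes $A$ by at most $2\eps b/p$. Hence $|\E_\theta(\theta_jA)|\le\eps b/p$ for every $T$. Our choice of $b$ ensures that $\eps b/p\le\frac12(\E I_j^2)^{1/2}$. By Bessel's inequality in $\theta$ and the triangle inequality in $L^2$,
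\[
\E\,\mathcal E^2\ge\sum_j\E_T\big[I_j-\E_\theta(\theta_jA)\big]^2\ge\frac14\sum_j\E I_j^2=\frac{db(1-p)}{4p}.
\]
Since $m\in\mathcal F_k$ for each $\theta$, it follows that $\Reg(\hat\tau)\ge(1-p)^2db/4$. Finally,
\[
db\ge\frac12\min\Big\{N,\;\frac{d\,p(1-p)}{4\eps^2}\Big\}\ge C_p^{-1}\min\{N,\kappa/\eps^2\}.
\]

\subsection{The Lower Bound in Theorem \ref{strategic}(b)}

For any $d\le N$, take $b=\lfloor N/d\rfloor$, so that $db\ge N/2$. We have $\E I_1^4\le C_pb^2$, and H\"older's inequality gives $\E|I_1|\ge(\E I_1^2)^{3/2}/(\E I_1^4)^{1/2}$. Hence there is a constant $a>0$, depending only on $p$, such that
\begin{equation}
\E\|I\|\ge\sqrt d\;\E|I_1|\ge4a\sqrt N. \label{normI}
\end{equation}
Put $\eta=a^2p(1-p)/2$, and fix an integer $r\ge\max\{2,\sqrt{2/\eta}\}$. Apply Lemma \ref{embed} to the midpoints of $r$ equal subintervals of $[-1,1]$. Rounding $\theta$ to this grid shows that $\min_{f\in\mathcal F_k}\|m-f\|^2\le N/r^2\le\eta N/2$ for every $\theta\in[-1,1]^d$. Thus, if $\Reg(\hat\tau)\le\eta N/2$, then $V\le\eta N$ for all these populations. That is,
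\begin{equation}
\E_T\,\mathcal E(T,\theta)^2\le a^2N/2\qquad\text{for all }\theta\in[-1,1]^d. \label{small}
\end{equation}

Let $X$ be standard normal in $\mathbb R^d$ and independent of $T$. Let $e=I/\|I\|$, with $e=0$ if $I=0$. For $0<\alpha\le1$, set
\[
\theta_j=\sin X_j,\qquad\theta_j'=\sin(X_j-\alpha e_j).
\]
When the population is $t^\theta$, let the provider move the treated outcomes to those of $t^{\theta'}$. This move has $\|\delta\|^2\le b\alpha^2\le N\alpha^2/d$. We use it in (\ref{gain}) for each value of $X$ and then average, obtaining
\begin{equation}
N\Gamma(\hat\tau)\ge\E\big[A(T,\theta)-A(T,\theta')\big]-\frac{N\alpha^2}{2pd}. \label{move}
\end{equation}

By (\ref{err}), $A=\ip I\theta-\mathcal E$. We treat the two terms separately, with $T$ fixed. First, $\E\sin(X_j-x)=-\exp(-1/2)\sin x$, and $\exp(-1/2)\,x\sin x\ge x^2/2$ for $|x|\le1$. Therefore
\[
\E_X\ip I{\theta-\theta'}=\exp(-1/2)\sum_jI_j\sin(\alpha e_j)\ge\frac\alpha2\|I\|.
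\]
Second, the likelihood ratio of $X-\alpha e$ with respect to $X$ has mean $1$ and variance at most $\exp(\alpha^2)-1\le2\alpha^2$. By the Cauchy-Schwarz inequality,
\[
\big|\E_X[\mathcal E(T,\theta')-\mathcal E(T,\theta)]\big|\le\sqrt2\,\alpha\,\big[\E_X\mathcal E(T,\theta)^2\big]^{1/2}.
\]
Averaging over $T$ and using (\ref{normI}) and (\ref{small}), we find that (\ref{move}) becomes
\[
N\Gamma(\hat\tau)\ge2a\alpha\sqrt N-a\alpha\sqrt N-\frac{N\alpha^2}{2pd}.
\]
The choice $\alpha=\min\{1,apd/\sqrt N\}$ gives $N\Gamma(\hat\tau)\ge\frac a2\min\{\sqrt N,apd\}$. Since $d\ge\min\{N,\kappa/(2\log r)\}$ and $r$ depends only on $p$, the result follows.

\end{document}
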